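\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rate}{\mathfrak{r}}
\newcommand{\lp}{\lesssim_p}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Var}{Var}
\let\hat\widehat

\title{{\bf Nonparametric Instrumental Variable Analysis Without Weak Riesz Representers}:\\
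{\Large\it Optimal Rates and Inference When the Inverse Problems Are Unsolvable}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{shen} give asymptotically normal inference on a functional of the least-squares solutions to two inverse problems, neither of which has to be solvable. Their theorem requires auxiliary inverse problems to be solvable, and it requires products of nuisance errors to be $o_p(n^{-1/2})$. We relax both requirements. Without the first, we determine the minimax rate for all source orders and all sizes of the two residuals, and we show that root-$n$ Wald inference survives for residuals up to a sharp threshold. Without the second, we obtain Wald inference over classes with any entropy exponent below two, that is, with critical radius $o(n^{-1/4})$ in place of $o(n^{-1/3})$, and we need no closedness assumption. We also determine the minimax rate when only the critical radius is restricted. It shows that the $n^{-1/3}$ condition alone does not guarantee uniform root-$n$ estimation.
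\end{abstract}

\section{Introduction}

In the instrumental variable (IV) model $Y=h(X)+\varepsilon$ with $\E[\varepsilon\mid Z]=0$, the structural function solves a linear equation $Th=r$, where $T$ is conditional expectation given $Z$ and $r=\E[Y\mid Z]$. Inference on a linear functional $\ip{a}{h}$ brings in a second equation, $T^*g=a$. If the model is only an approximation, either equation may be unsolvable. \citet{shen} therefore target
\[
\Psi(P)=\E[h^\dag(X)g^\dag(Z)],
\]
where $h^\dag$ and $g^\dag$ are the minimum-norm least-squares solutions. The residuals $r_\perp=r-Th^\dag$ and $a_\perp=a-T^*g^\dag$ may be nonzero. Their main result, Theorem 5, states that a debiased estimator of $\Psi(P)$ is asymptotically linear. Two of its hypotheses are restrictive.
\begin{itemize}
\item \textbf{Weak Riesz representers must exist.} Their Assumption 2 is
\begin{equation}\label{eq:riesz}
\big(r_\perp=0\ \text{ or }\ g^\dag\in\range T\big)\quad\text{and}\quad\big(a_\perp=0\ \text{ or }\ h^\dag\in\range T^*\big).
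\end{equation}
A nonzero residual, however small, thus requires a new equation, $T\alpha^h=g^\dag$ or $T^*\alpha^g=h^\dag$, to have a solution. The estimand is well defined without these solutions.
\item \textbf{Products of nuisance errors must be $o_p(n^{-1/2})$.} This is their Condition 1. The sufficient condition they propose is that the function classes satisfy realizability and closedness assumptions and have critical radius $\delta_n=o(n^{-1/3})$. For classes with entropy of order $t^{-p}$ at scale $t$, this means $p<1$.
\end{itemize}

We relax both hypotheses by extending their estimating function and changing the learners. We keep realizability, in the sense that the classes must contain the nuisance functions or regularized versions of them. There are three main results.

First, we drop \eqref{eq:riesz}. Let $h^\dag$ and $g^\dag$ have source orders $\beta_h,\beta_g\ge0$, let $\|r_\perp\|\lesssim\rho$ and $\|a_\perp\|\lesssim\nu$, and put $\gamma=1+\beta_h+\beta_g$. For classes with $p<2$, the minimax rate is
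\begin{equation}\label{eq:rate}
\rate_n=\max\left\{\frac1{\sqrt n},\ \Big(\frac{\rho}{\sqrt n}\Big)^{\gamma/(2+\beta_h)},\ \Big(\frac{\nu}{\sqrt n}\Big)^{\gamma/(2+\beta_g)}\right\}
\end{equation}
(Theorems \ref{thm:rate} and \ref{thm:lower}). It is never worse than $n^{-1/4}$. The first half of \eqref{eq:riesz} reads ``$\rho=0$ or $\beta_g\ge1$''. For root-$n$ estimation, the sharp form of this requirement is $\rho\lesssim n^{-(1-\beta_g)/(2\gamma)}$. With positive source orders, Wald intervals remain valid below this threshold and its analogue for $\nu$. When one half of \eqref{eq:riesz} holds, we also give an interval that is valid whether or not the other half does, and whose length adapts to the unknown source order (Theorem \ref{thm:robust}).

Second, under \eqref{eq:riesz} we drop the product rates and closedness. Wald inference is valid for every $p<2$, and the proof uses only consistency of the nuisance estimates (Theorem \ref{thm:wald}). In terms of the critical radius, $n^{-1/3}$ becomes $n^{-1/4}$. For $p>2$, uniform root-$n$ estimation is impossible in general.

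Third, suppose that nothing is known about the classes except their critical radius, and that $\beta_h=\beta_g=\beta$. Then the minimax rate is $n^{-1/2}+\delta_n^{(1+2\beta)/(2+\beta)}$ (Theorems \ref{thm:radius} and \ref{thm:lower}). So $\delta_n=o(n^{-1/3})$ guarantees a uniform root-$n$ rate only when $\beta\ge4$. Remark \ref{rem:gap} relates this to the nuisance rates stated by \citet{shen}.

Pseudo-true functionals of misspecified conditional moment models were studied in the root-$n$ regime by \citet{aichen} and \citet{ichimura}. When exact solutions exist, \citet{chenpouzo} treat irregular functionals with sieves, and \citet{bennett22,bennett23b} treat regular ones with general classes. We know of no earlier rate or lower bound for $\Psi$ when \eqref{eq:riesz} fails. Several of our tools have precedents. Treating the least-squares residual as an unknown goes back to \citet{bjorck}, and the interaction between residuals and perturbations of the operator is classical \citep{wedin}. Our learners are variants of those of \citet{dikkala}, normalized as in the ratio-type processes of \citet{gine}. That realizability of a source element can replace closedness was shown by \citet{bennett23a}. That a Donsker condition and consistency can replace a product rate was shown, without endogeneity, by \citet{hirshberg}.

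\section{Setup and identification}\label{sec:setup}

\paragraph{Notation.} We observe two independent samples $\Ic_1,\Ic_2$, each consisting of $n$ i.i.d.\ copies of $W=(X,Y,Z)\sim P$. We write $\|\cdot\|$ for the $L^2(P)$ norm, and $\E_n$ and $\|\cdot\|_n$ for the empirical mean and norm on $\Ic_1$. Unless we say that $P$ is fixed, it may vary with $n$, so that the results are uniform over laws satisfying the assumptions. The constant $B\ge1$ and all exponents are fixed, and $\lesssim$ hides constants depending only on them. We write $A_n\lp A_n'$ if $A_n\le C_nA_n'$ for some $C_n=O_p(1)$ that does not depend on the functions or indices being quantified over. Suprema and approximate minimizers are assumed measurable.

\paragraph{Target functional.} We use the framework of \citet{shen}. Let $\Hc\subseteq L^2(P_X)$ and $\Gc\subseteq L^2(P_Z)$ be closed subspaces, and let $T:\Hc\to\Gc$ be orthogonal projection onto $\Gc$. Thus $\|T\|\le1$ and $\E[h(X)g(Z)]=\ip{Th}{g}$. Two known maps $m$ and $\tilde m$, linear in their second arguments, define $a\in\Hc$ and $r\in\Gc$ through
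\[
\E[m(W;h)]=\ip{a}{h},\qquad \E[\tilde m(W;g)]=\ip{r}{g}.
\]
In the IV model, $\tilde m(W;g)=Yg(Z)$. The following assumption is in force throughout. It says only that least-squares solutions exist.

\begin{assum}\label{as:ls}
$r\in\range T+\ker T^*$ and $a\in\range T^*+\ker T$.
\end{assum}

It is convenient to combine $T$ and $T^*$. View $\Hc$ and $\Gc$ as the two summands of the abstract direct sum $\Hc\oplus\Gc$, and let $D$ act as $T$ on $\Hc$ and as $T^*$ on $\Gc$. Then $D$ is a self-adjoint contraction. Its negative powers are understood in the Moore--Penrose sense. For $\tau\ge0$, let $Q_\tau=\one\{|D|\le\tau\}$ be the spectral projection onto singular values at most $\tau$. It preserves both $\Hc$ and $\Gc$. In this notation,
\[
h^\dag=D^{-1}r,\quad g^\dag=D^{-1}a,\quad r_\perp=Q_0r,\quad a_\perp=Q_0a,\quad \Psi=\Psi(P)=\ip{Dh^\dag}{g^\dag}=\ip{a}{h^\dag}.
\]
When they exist, the minimum-norm weak Riesz representers are $\alpha^h=D^{-2}a$ and $\alpha^g=D^{-2}r$.

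\begin{assum}[Source orders and residual sizes]\label{as:source}
For some $\beta_h,\beta_g\ge0$, we have $h^\dag=|D|^{\beta_h}w_h$ and $g^\dag=|D|^{\beta_g}w_g$ with $\|w_h\|,\|w_g\|\le B$. For some $\rho,\nu\in[0,1]$, which may depend on $n$, we have $\|r_\perp\|\le B\rho$ and $\|a_\perp\|\le B\nu$.
\end{assum}

With $\beta_h=\beta_g=0$ and $\rho=\nu=1$, this adds only norm bounds to Assumption \ref{as:ls}.

\section{Functional bias expansion}\label{sec:bias}

\paragraph{Chains of nuisances.} Fix integers $L_h,L_g\ge0$, and let
\[
I=\{1-L_g,\dots,1+L_h\},\qquad J=\{2-i:i\in I\}.
\]
A \emph{primary chain} $u=(u_i)_{i\in I}$ has $u_i\in\Hc$ for odd $i$ and $u_i\in\Gc$ for even $i$. A \emph{secondary chain} $v=(v_j)_{j\in J}$ has $v_j\in\Gc$ for odd $j$ and $v_j\in\Hc$ for even $j$. Entries with indices outside $I$ or $J$ are zero. Each definition and statement below has a mirror image under the exchange
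\[
(\Hc,h,u,I,r,\tilde m,\beta_h,L_h,\rho)\ \longleftrightarrow\ (\Gc,g,v,J,a,m,\beta_g,L_g,\nu),
\]
and we mark mirror images with a prime. For a test function $q$ in the space opposite to that of $u_i$, respectively $v_j$, define the functions of $W$
\begin{align*}
\psi_i(u;q)&=\one\{i=1\}\,\tilde m(W;q)-(u_i-u_{i-1})\,q,\\
\psi'_j(v;q)&=\one\{j=1\}\,m(W;q)-(v_j-v_{j-1})\,q.
\end{align*}
Thus $\E\psi_i(u;q)=\ip{\one\{i=1\}r-Du_i+u_{i-1}}{q}$. Our estimating function is
\begin{equation}\label{eq:chi}
\chi(u,v)=m(W;u_1)+\tilde m(W;v_1)-\sum_{i+j=2}u_iv_j+\sum_{i+j=1}u_iv_j.
\end{equation}
Grouping its terms in two ways gives
\begin{equation}\label{eq:twoways}
\chi(u,v)=m(W;u_1)+\sum_{i\in I}\psi_i(u;v_{2-i})=\tilde m(W;v_1)+\sum_{i\in I}\psi'_{2-i}(v;u_i).
\end{equation}

\paragraph{Truncated chains.} For $\tau>0$ and $i\in I$, put
\begin{equation}\label{eq:trunc}
u_i^\tau=\begin{cases}D^{-i}(\mathrm{Id}-Q_\tau)r,& i\ge1,\\ -D^{-i}Q_\tau r,& i\le0,\end{cases}
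\end{equation}
where $D^0=\mathrm{Id}$. Define $v^\tau$ from $a$ in the same way. These chains always exist. In effect, they count the components of $r$ and $a$ along small singular values as part of the residuals. We also use \eqref{eq:trunc} with $\tau=0$ whenever its entries exist. Substitution shows that only the lowest moment equation can fail:
\begin{equation}\label{eq:truncmoment}
\E\psi_i(u^\tau;q)=\one\{i=1-L_g\}\,\ip{D^{L_g}Q_\tau r}{q}.
\end{equation}

\begin{rem}[Comparison with \citet{shen}]\label{rem:chi}
For $L_h=L_g=1$ we have $u^0=(-r_\perp,h^\dag,\alpha^g)$ and $v^0=(-a_\perp,g^\dag,\alpha^h)$, and $\chi(u^0,v^0)$ is their uncentered influence function
\[
\chi_P=m(W;h^\dag)+\tilde m(W;g^\dag)-h^\dag g^\dag+r_\perp(\alpha^h-g^\dag)+a_\perp(\alpha^g-h^\dag).
\]
Taking $L_h=0$ deletes the last term, as they do when $a_\perp=0$. Longer chains give new estimating functions, which can exploit source orders above one.
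\end{rem}

\begin{thm}[Bias of the chain estimating function]\label{thm:bias}
Let $\tau\ge0$ be such that $u^\tau$ exists. For all chains $u$ and $v$,
\[
\E\chi(u,v)-\Psi=\sum_{i\in I}\E\psi'_{2-i}(v;u_i-u_i^\tau)+\ip{D^{L_g}Q_\tau r}{v_{1+L_g}}-\ip{DQ_\tau h^\dag}{g^\dag}.
\]
\end{thm}

\begin{proof}
By the second form in \eqref{eq:twoways}, the sum on the right equals $\E\chi(u,v)-\E\chi(u^\tau,v)$. By the first form and \eqref{eq:truncmoment}, $\E\chi(u^\tau,v)=\ip{a}{u_1^\tau}+\ip{D^{L_g}Q_\tau r}{v_{1+L_g}}$. Finally, $u_1^\tau=(\mathrm{Id}-Q_\tau)h^\dag$ is orthogonal to $\ker D$ and $a=Dg^\dag+a_\perp$. Hence $\ip{a}{u_1^\tau}=\Psi-\ip{DQ_\tau h^\dag}{g^\dag}$.
\end{proof}

Under Assumption \ref{as:source}, the spectral theorem bounds the two truncation terms:
\begin{equation}\label{eq:tails}
|\ip{DQ_\tau h^\dag}{g^\dag}|\le B^2\tau^{\gamma},\qquad
\|D^{L}Q_\tau r\|\le B\tau^{1+\beta_h+L}\quad\text{if $L\ge1$ or $r_\perp=0$.}
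\end{equation}
The remaining sum consists of the moment errors of $v$, tested against the estimation errors of $u$. Applying Cauchy--Schwarz to it would produce product rate conditions. We instead train the learners to make it small directly.

\section{Nuisance learners}\label{sec:learners}

Both chains are fitted on $\Ic_1$. The proofs for this section are in Appendix \ref{app:learners}.

\subsection{Background on empirical processes}

Fix classes $\Hc_n\subseteq\Hc$ and $\Gc_n\subseteq\Gc$ that contain zero. Write $\Fc_i=\Hc_n$ for odd $i$ and $\Fc_i=\Gc_n$ for even $i$. Let $\Delta_i=\Fc_i-\Fc_i$ and
\[
\Ec_n=\{qf:q,f\in\Delta_0\cup\Delta_1\}\cup\{m(\cdot;q):q\in\Delta_1\}\cup\{\tilde m(\cdot;q):q\in\Delta_0\}.
\]
With independent random signs $\varepsilon_k$, the localized Rademacher complexity of $\Ec_n$ is
\[
\mathcal R(\delta)=\E\sup\Big\{\Big|\frac1n\sum_{k\in\Ic_1}\varepsilon_k\,s\,e(W_k)\Big|:\ e\in\Ec_n,\ s\in[0,1],\ s\|e\|\le\delta\Big\}.
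\]

\begin{assum}[Function classes]\label{as:classes}
The four classes $\Hc_n$, $\Gc_n$, $m(\cdot;\Hc_n)$ and $\tilde m(\cdot;\Gc_n)$ are uniformly bounded by $B$. For all $h\in\Hc$ and $g\in\Gc$, $\|m(\cdot;h)\|\le B\|h\|$ and $\|\tilde m(\cdot;g)\|\le B\|g\|$. One of the following holds.
\begin{itemize}
\item[(E)] For some $p\in(0,2)$, each of the four classes has covering numbers satisfying $\log N(t,\cdot,L^2(\mu))\le Bt^{-p}$ for all $t\in(0,1]$ and all probability measures $\mu$. In this case fix $\kappa\in(0,1-p/2)$ and put $\epsilon_n=n^{-1/2}$.
\item[(C)] For some $\delta_n\in[n^{-1/2},1]$, $\mathcal R(\delta_n)\le B\delta_n^2$. In this case put $\kappa=1$ and $\epsilon_n=\delta_n$.
\end{itemize}
\end{assum}

Under (E), the critical radius is at most of order $n^{-1/(2+p)}$. In either case we define
\[
t_n=\epsilon_n^{1/(2-\kappa)},\qquad \omega(t)=\epsilon_n(t+t_n)^\kappa.
\]

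\begin{lem}\label{lem:ep}
Under Assumption \ref{as:classes}, $|(\E_n-\E)e|\lp\omega(\|e\|)$ for all $e\in\Ec_n$. Moreover, $\omega(\|q\|)\lp\omega(\|q\|_n)\lp\omega(\|q\|)$ for all $q\in\Delta_0\cup\Delta_1$.
\end{lem}

\subsection{Normalized minimax learners}

Choose radii $K_i>0$, nondecreasing in $i\in I$ and with $K_1=1$, a slack $b\ge0$, and a penalty $\lambda\ge0$. Put $\Uc=\prod_{i\in I}K_i\Fc_i$ and
\begin{equation}\label{eq:S}
S(u)=\max_{i\in I}\ \sup_{q\in\Delta_{i-1}}\ \frac{|\E_n\psi_i(u;q)|}{K_i\,\omega(\|q\|_n)+b\,\one\{i=1-L_g\}}.
\end{equation}
Let $\hat u$ minimize $S(u)+\lambda\sum_i\|u_i\|_n^2$ over $\Uc$, up to an additive error of one. The mirror image, with $K_j'$, $b'$, $\lambda'$, $\Vc$ and $S'$, defines $\hat v$. We write $d_i=\hat u_i-u_i^\tau$ and $d'_j=\hat v_j-v_j^\tau$.

\begin{thm}[Error bounds for the learners]\label{thm:learner}
Suppose that Assumption \ref{as:classes} holds, that $u^\tau\in\Uc$, and that $\|D^{L_g}Q_\tau r\|\le Bb$. Suppose also that $\lambda=0$ or that all $K_i=1$. Then, for all $i\in I$ and $q\in\Delta_{i-1}$,
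\begin{equation}\label{eq:moment}
|\E\psi_i(\hat u;q)|+|\ip{Dd_i-d_{i-1}}{q}|\lp(1+\lambda)\big[K_i\,\omega(\|q\|)+b\,\one\{i=1-L_g\}\big].
\end{equation}
If $i$ and $i+1$ both lie in $I$, then
\begin{multline}\label{eq:three}
\|d_i\|^2-\|d_{i-1}\|\,\|d_{i+1}\|\\
\lp(1+\lambda)\Big[K_iK_{i+1}\Big\{\omega\Big(\frac{\|d_i\|}{K_i}\Big)+\omega\Big(\frac{\|d_{i+1}\|}{K_{i+1}}\Big)\Big\}+bK_{i+1}\one\{i=1-L_g\}\Big].
\end{multline}
\end{thm}

Inequality \eqref{eq:three} says that the $L^2$ errors are almost log-convex along the chain. It does the work of a closedness assumption, because each equation is tested against the error of a neighboring entry, and that error lies in the rescaled critic class automatically.

Let $R_n=\E[\chi(\hat u,\hat v)\mid\Ic_1]-\Psi$ denote the conditional bias, where $\chi$ is evaluated at an independent copy of $W$.

\begin{cor}\label{cor:bias}
Under the hypotheses of Theorem \ref{thm:learner} and their mirror image,
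\[
|R_n|\lp(1+\lambda')\Big[\sum_{i\in I}K_iK'_{2-i}\,\omega\Big(\frac{\|d_i\|}{K_i}\Big)+b'K_{1+L_h}\Big]+bK'_{1+L_g}+|\ip{DQ_\tau h^\dag}{g^\dag}|.
\]
\end{cor}

\section{Debiased inference on the target functional}\label{sec:inference}

Let $\hat\Psi$ and $\hat\sigma^2$ be the sample mean and sample variance of $\chi(\hat u,\hat v)$ on $\Ic_2$. We consider two kinds of limit statement. The first is validity of the Wald interval:
\begin{equation}\label{eq:wald}
\sqrt n\,(\hat\Psi-\Psi)/\hat\sigma\rightsquigarrow N(0,1).
\end{equation}
The second is the conclusion of \citet[Theorem 5]{shen}. With $\sigma_P^2=\Var\chi_P$, it reads
\begin{equation}\label{eq:linear}
\sqrt n\,(\hat\Psi-\Psi)=\frac1{\sqrt n}\sum_{k\in\Ic_2}\{\chi_P(W_k)-\Psi\}+o_p(1),\qquad \hat\sigma=\sigma_P+o_p(1).
\end{equation}
The upper bounds are proved in Appendix \ref{app:inference} and the lower bounds in Appendix \ref{app:lower}.

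\subsection{Inference without weak Riesz representers}

Given the parameters of Assumption \ref{as:source} and $\tau\in(0,1]$, we take
\begin{equation}\label{eq:tuning}
L_h=\max\{1,\lceil\beta_h\rceil\},\quad \lambda=0,\quad b=\tau^{1+\beta_h+L_g},\quad
K_i=\begin{cases}\tau^{1+\beta_h-i},&i<0,\\ \max\{\tau^{1+\beta_h},\rho\},&i=0,\\ \max\{\tau^{1+\beta_h-i},1\},&i>0,\end{cases}
\end{equation}
together with the mirror image. Assumption \ref{as:source} and the spectral theorem give $\|u_i^\tau\|\le\sqrt2BK_i$. Realizability asks that the same scaling hold within the classes.

\begin{assum}[Realizability]\label{as:real}
With the choices \eqref{eq:tuning}, $u^\tau\in\Uc$ and $v^\tau\in\Vc$.
\end{assum}

\begin{rem}[An example]\label{rem:example}
Let $Z$ be uniform on the $d$-dimensional torus, let $X=Z+\xi$ with $\xi$ independent of $Z$, and let $\Hc$ and $\Gc$ be the full $L^2$ spaces. The law of $\xi$ is unknown and arbitrary, and residuals can occur at the frequencies where its Fourier coefficients vanish. Here $D$ commutes with the Laplacian, so functions of $D$ obey the same norm bounds on the Sobolev space $H^s$ as on $L^2$. If $w_h$, $w_g$, $r_\perp/\rho$ and $a_\perp/\nu$ are bounded in $H^s$, then Assumption \ref{as:real} holds for every $\tau$ with fixed Sobolev balls as the classes. If $m$ and $\tilde m$ multiply their arguments by bounded variables, then (E) holds with $p=d/s$ whenever $s>d/2$. The condition $\delta_n=o(n^{-1/3})$ would require $s>d$.
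\end{rem}

\begin{thm}[Rates and normality without weak Riesz representers]\label{thm:rate}
Use the choices \eqref{eq:tuning}, with $\tau$ as specified below. Suppose that Assumptions \ref{as:source}, \ref{as:classes}(E) and \ref{as:real} hold.
\begin{enumerate}[label=(\alph*)]
\item If $\tau=\rate_n^{1/\gamma}$, with $\rate_n$ as in \eqref{eq:rate}, then $\hat\Psi-\Psi=O_p(\rate_n)$.
\item Let $0<\min\{\beta_h,\beta_g\}<1$, and suppose that
\[
\rho=o\big(n^{-(1-\beta_g)/(2\gamma)}\big)\ \text{ if }\beta_g<1,\qquad
\nu=o\big(n^{-(1-\beta_h)/(2\gamma)}\big)\ \text{ if }\beta_h<1.
\]
Take $\tau=\theta_nn^{-1/(2\gamma)}$, where $1/\log n\le\theta_n\to0$ slowly enough that $\rho\tau^{\beta_g-1}\to0$ if $\beta_g<1$ and $\nu\tau^{\beta_h-1}\to0$ if $\beta_h<1$. Then $R_n=o_p(n^{-1/2})$. If $1/\hat\sigma=O_p(1)$, then \eqref{eq:wald} holds.
\end{enumerate}
\end{thm}

\begin{rem}[Size of the permitted residuals]\label{rem:size}
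Take $\beta_h=\beta_g=1/2$, so that neither weak Riesz representer need exist. Condition \eqref{eq:riesz} then requires both residuals to vanish. Part (b) permits residuals of any order $o(n^{-1/8})$, far beyond the usual $n^{-1/2}$ scale of local misspecification. The condition on $\hat\sigma$ is the analogue of $\sigma_P>0$. It holds in the IV model if $m$ does not involve $Y$ and both $\Var(Y\mid X,Z)$ and $\|g^\dag\|$ are bounded away from zero.
\end{rem}

\subsection{Inference without product rates}\label{sec:fixed}

We next consider a fixed law, as in \citet[Theorem 5]{shen}, and use their estimating function. We are interested in the case where at least one of the two equations is not assumed solvable. By symmetry we may take it to be $Th=r$.

\begin{assum}[Fixed law]\label{as:fixed}
The law $P$ and the classes do not depend on $n$, Assumption \ref{as:classes}(E) holds, and the linear spans of the classes are dense in $\Hc$ and $\Gc$. We take $L_g=1$, all radii equal to one, $b=b'=0$ and $\lambda=n^{1/4}$. Either $a_\perp=0$ and $L_h=0$, or $h^\dag\in\range T^*$ and $L_h=1$. Finally, $u^0\in\Uc$.
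\end{assum}

This includes only the second half of \eqref{eq:riesz}. The next theorem adds the first half. By Remark \ref{rem:chi}, its realizability conditions involve only the true nuisance functions.

\begin{thm}[Asymptotic normality without product rates]\label{thm:wald}
Suppose that Assumption \ref{as:fixed} holds, that $g^\dag\in\range T$, and that $v^0\in\Vc$.
\begin{enumerate}[label=(\alph*)]
\item If $\lambda'=0$ and $\inf_{k\in\ker T}\Var\{\chi_P+r_\perp(Z)k(X)\}>0$, then \eqref{eq:wald} holds.
\item The expansion \eqref{eq:linear} holds in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $\lambda'\to\infty$ and $\lambda'\le\bar\lambda_n$, for a certain sequence $\bar\lambda_n\to\infty$ that depends on $P$;
\item $\lambda'=0$ and $T$ is injective;
\item $\lambda'=\log n$, the classes satisfy $T\Hc_n\subseteq B\Gc_n$ and $T^*\Gc_n\subseteq B\Hc_n$, and $h^\dag\in\range|D|^{\beta_h}$ for some $\beta_h>L_h$.
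\end{enumerate}
\end{enumerate}
\end{thm}

In part (a), the estimate of $\alpha^h$ need not converge. It approaches the set $\alpha^h+\ker T$, and studentization accounts for whichever element it is near. The variance condition holds in the IV setting described in Remark \ref{rem:size}.

We can also dispense with $g^\dag\in\range T$ without knowing $\beta_g$. Keep $S'$ as in Assumption \ref{as:fixed}, with unit radii in its denominator. Now let $(\hat K,\hat v)$ minimize $K+S'(v)$ over $K\ge1$ and $v\in K\Vc$, up to an additive error of one, and put $\hat M=\hat K+S'(\hat v)$. Compute $\hat\Psi$ and $\hat\sigma$ with this $\hat v$. We widen the Wald interval by an allowance for bias, as in the bias-aware intervals of \citet{armstrong}.

\begin{thm}[An interval that adapts to the source order]\label{thm:robust}
Suppose that Assumption \ref{as:fixed} holds. Fix any $c>0$, and let $z$ be the $1-\zeta/2$ standard normal quantile. Then
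\[
\liminf_{n\to\infty}P\Big(|\hat\Psi-\Psi|\le\frac{z\hat\sigma+c\hat M}{\sqrt n}\Big)\ge1-\zeta.
\]
If $v^0$ exists and lies in $\Vc$, the interval has length $O_p(n^{-1/2})$. If $g^\dag\in\range|D|^{\beta_g}$ for some $\beta_g\in[0,1]$, and $v^\tau\in\tau^{\beta_g-1}\Vc$ for all small $\tau>0$, it has length $O_p\big(n^{-(1+L_h+\beta_g)/(4+2L_h)}\big)$.
\end{thm}

The last rate is \eqref{eq:rate} with $\beta_h=L_h$, $\rho=1$ and $\nu=L_h$. Theorems \ref{thm:wald} and \ref{thm:robust} are pointwise in $P$. Even when exact solutions exist, results of this type need not be locally uniform \citep{graham}.

\subsection{Classes described only by a critical radius}

\begin{thm}[Rates in terms of the critical radius]\label{thm:radius}
Let $\beta_h=\beta_g=\beta$ and $\rho=\nu=1$. Use the choices \eqref{eq:tuning} with $\tau=\delta_n^{1/(2+\beta)}$. Suppose that Assumptions \ref{as:source}, \ref{as:classes}(C) and \ref{as:real} hold. Then
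\[
\hat\Psi-\Psi=O_p\big(n^{-1/2}+\delta_n^{(1+2\beta)/(2+\beta)}\big).
\]
If in addition $\beta>1$, the six nuisance functions in $\chi_P$ are bounded by $B$, and $\delta_n=o(n^{-(2+\beta)/(2+4\beta)})$, then \eqref{eq:linear} holds.
\end{thm}

\subsection{Lower bounds}

For the lower bounds we take $Y=(Y_1,Y_2)\in\{-1,1\}^2$, $\tilde m(W;g)=Y_1g(Z)$ and $m(W;h)=Y_2h(X)$. The variables $X$ and $Z$ are uniform on finite sets, and $\Hc$ and $\Gc$ are the full $L^2$ spaces. The bounds are worst-case over classes satisfying the assumptions, so particular classes may allow faster rates.

\begin{thm}[Minimax lower bounds]\label{thm:lower}
There are constants $B$ and $c>0$, depending only on the exponents, with the following property. For every $n$ and in each case below, there are classes $\Hc_n,\Gc_n$ and a finite family $\mathcal P$ of laws, all satisfying the stated hypotheses, such that every estimator $\widetilde\Psi$ based on $2n$ observations has
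\[
\max_{P\in\mathcal P}P\big(|\widetilde\Psi-\Psi(P)|\ge c\,\rate\big)\ge\tfrac14.
\]
\begin{enumerate}[label=(\alph*)]
\item The hypotheses of Theorem \ref{thm:rate}(a), for any given $\rho,\nu\in[0,1]$, with $\rate=\rate_n$.
\item The hypotheses of the first part of Theorem \ref{thm:radius}, for any given $\delta_n\in[n^{-1/2},1]$, with $\rate=\max\{n^{-1/2},\delta_n^{(1+2\beta)/(2+\beta)}\}$.
\item Assumptions \ref{as:source} and \ref{as:real} for $\beta_h=\beta_g=\beta$, $\rho=\nu=1$ and any given $\tau<1/10$, and the bounds of Assumption \ref{as:classes}(E) for a given exponent $p>2$, with $\rate=n^{-2/(2+p)}$.
\end{enumerate}
\end{thm}

\begin{rem}[The $n^{-1/3}$ condition]\label{rem:gap}
If the nuisance bounds in \citet[Theorems 2--4]{shen} held uniformly over bounded source norms, their estimator would have error $O_p(n^{-1/2}+\delta_n^{3/2})$ for $\beta\ge1$. Part (b) excludes this for $1\le\beta<4$. Closedness does not change the conclusion. Our classes in part (b) are finite, and adding Tikhonov solutions and a suitable critic class for each learner multiplies their log-cardinality by only a constant.

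The discrepancy arises in the proof of their Theorem 2. It verifies the identity $\E[\tilde m(W;q)-hq]=\ip{T(h^\dag-h)}{q}$ only for critics $q\in\overline{\range T}$. For a general critic there is an additional term $\ip{r_\perp}{q}$. A similar slowdown for misspecified moment problems was noted by \citet{bennett22}. Theorem 5 of \citet{shen} takes the rates as a hypothesis and is unaffected. Our lower bound concerns uniform guarantees and does not exhibit a single fixed law at which their estimator fails.
\end{rem}

\section{Conclusions}

The least-squares estimand can be learned even when the auxiliary equations used for debiasing have no solutions. The cost is given by \eqref{eq:rate}, and it vanishes when the residuals are small relative to the source orders. When the auxiliary equations are solvable, an entropy exponent below two suffices for Wald inference. Our results require specific learners, whereas the high-level theorem of \citet{shen} accepts any learners that meet its rate conditions. We have not studied how to compute the minimizers of \eqref{eq:S} efficiently, or how to adapt to both source orders at once.

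\appendix

\section{Proofs for nuisance learners}\label{app:learners}

\begin{proof}[Proof of Lemma \ref{lem:ep}]
For the first claim it suffices to show that $\Lambda=\sup_{e\in\Ec_n}|(\E_n-\E)e|/\omega(\|e\|)$ has bounded expectation.

Under (C), the factor $s=\delta_n/(\|e\|+\delta_n)$ lies in $[0,1]$ and satisfies $s\|e\|\le\delta_n$ and $1/\omega(\|e\|)=s/\delta_n^2$. Symmetrization gives $\E\Lambda\le2\mathcal R(\delta_n)/\delta_n^2\le2B$.

Under (E), the class $\Ec_n$ is bounded by $4B^2$. Its uniform entropy is $\lesssim t^{-p}$, because differences and products of bounded functions are Lipschitz operations. Theorem 2.1 of \citet{vdvw} states that a class bounded by one, with $L^2(P)$ norms below $t\in(0,1)$ and uniform entropy integral $\mathcal J$, satisfies
\[
\sqrt n\,\E\sup_e|(\E_n-\E)e|\lesssim \mathcal J(t)+\frac{\mathcal J(t)^2}{t^2\sqrt n}.
\]
We apply it after rescaling by a constant, with $\mathcal J(t)\lesssim t^{1-p/2}$. Since $t_n=n^{-1/(4-2\kappa)}\ge n^{-1/(2+p)}$, for $t_n\le t\le10B^2$ we get
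\[
\E\sup_{e\in\Ec_n,\ \|e\|\le t}|(\E_n-\E)e|\lesssim n^{-1/2}t^{1-p/2}+n^{-1}t^{-p}\lesssim n^{-1/2}t^{1-p/2}.
\]
Split $\Ec_n$ into the shells $2^kt_n\le\|e\|+t_n<2^{k+1}t_n$, $k\ge0$. As $\kappa<1-p/2$,
\[
\E\Lambda\lesssim\sum_{k\ge0:\ 2^kt_n\le5B^2}(2^kt_n)^{1-p/2-\kappa}\lesssim1.
\]

For the second claim, note that $\omega(t)=t_n^{2-\kappa}(t+t_n)^\kappa\le t_n(t+t_n)$. Apply the first claim to $e=q^2$, for which $\|e\|\le2B\|q\|$. For some $C_n=O_p(1)$,
\[
\big|\|q\|_n^2-\|q\|^2\big|\le C_nt_n(\|q\|+t_n)\le\tfrac12\|q\|^2+\big(\tfrac12C_n^2+C_n\big)t_n^2.
\]
Hence $\|q\|+t_n\lp\|q\|_n+t_n\lp\|q\|+t_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:learner}]
Every element of $\Ec_n$ built from $q$ has norm at most $2B\|q\|$. Also $\Fc_i\subseteq\Delta_i$, the radii are nondecreasing, and $K_1=1$. Lemma \ref{lem:ep} therefore gives
\begin{equation}\label{eq:dev}
|(\E_n-\E)\psi_i(u;q)|\lp K_i\,\omega(\|q\|)\qquad\text{for all }u\in\Uc,\ q\in\Delta_{i-1}.
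\end{equation}
By \eqref{eq:truncmoment}, $|\E\psi_i(u^\tau;q)|\le2B^2b\,\one\{i=1-L_g\}$. Together with \eqref{eq:dev} and the second claim of Lemma \ref{lem:ep}, this shows $S(u^\tau)=O_p(1)$. By the definition of $\hat u$,
\begin{equation}\label{eq:basic}
S(\hat u)+\lambda\sum_i\|\hat u_i\|_n^2\le S(u^\tau)+1+\lambda\sum_i\|u_i^\tau\|_n^2\lp1+\lambda.
\end{equation}
Applying \eqref{eq:dev} to $\hat u$ gives the bound on $|\E\psi_i(\hat u;q)|$ in \eqref{eq:moment}. The other bound in \eqref{eq:moment} follows from $\ip{Dd_i-d_{i-1}}{q}=\E\psi_i(u^\tau;q)-\E\psi_i(\hat u;q)$.

Since $D$ is self-adjoint,
\[
\|d_i\|^2-\ip{d_{i-1}}{d_{i+1}}=\ip{Dd_i-d_{i-1}}{d_{i+1}}-\ip{Dd_{i+1}-d_i}{d_i}.
\]
To obtain \eqref{eq:three}, apply \eqref{eq:moment} at index $i$ with $q=d_{i+1}/K_{i+1}\in\Delta_{i+1}=\Delta_{i-1}$, and at index $i+1$ with $q=d_i/K_i\in\Delta_i$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bias}]
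Apply Theorem \ref{thm:bias} to $(\hat u,\hat v)$. The $i$th term of the sum is $K_i\,\E\psi'_{2-i}(\hat v;d_i/K_i)$, which we bound by the mirror image of \eqref{eq:moment}. The slack $b'$ enters only when $2-i=1-L_h$, that is, when $i=1+L_h$. Finally, $\|D^{L_g}Q_\tau r\|\le Bb$ and $\|\hat v_{1+L_g}\|\le BK'_{1+L_g}$.
\end{proof}

\section{Proofs for debiased inference}\label{app:inference}

We first record the standard facts about the evaluation sample.

\begin{lem}\label{lem:clt}
Let $f_n$ be a function of $W$ that is determined by $\Ic_1$ and bounded by a fixed constant. Let $\mu_n,s_n$ be its conditional mean and standard deviation, and let $\hat\mu_n,\hat s_n$ be their sample versions on $\Ic_2$. Then $\hat s_n-s_n=o_p(1)$, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $1/\hat s_n=O_p(1)$, then $\sqrt n(\hat\mu_n-\mu_n)/\hat s_n\rightsquigarrow N(0,1)$.
\item For $z$ as in Theorem \ref{thm:robust} and any $c>0$, $\liminf_nP(\sqrt n|\hat\mu_n-\mu_n|\le z\hat s_n+c)\ge1-\zeta$.
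\item If $f_n=\chi(\hat u,\hat v)$, $\|f_n-\chi_P\|=o_p(1)$ and $R_n=o_p(n^{-1/2})$, then \eqref{eq:linear} holds.
\end{enumerate}
\end{lem}

\begin{proof}
Condition on $\Ic_1$. Chebyshev's inequality gives $\hat s_n^2-s_n^2=O_p(n^{-1/2})$. Fix $\eta>0$. On $\{s_n\ge\eta\}$, the Berry--Esseen theorem shows that the conditional distribution function of $\sqrt n(\hat\mu_n-\mu_n)/s_n$ is within $O(\eta^{-1}n^{-1/2})$ of the standard normal one. On $\{s_n<\eta\}$, the conditional probability that $\sqrt n|\hat\mu_n-\mu_n|>c$ is at most $\eta^2/c^2$. Letting $n\to\infty$ and then $\eta\to0$ proves (i) and (ii). In (iii), the remainder in \eqref{eq:linear} is $\sqrt nR_n$ plus a conditionally centered term with conditional variance at most $\|f_n-\chi_P\|^2$. Also $|s_n-\sigma_P|\le\|f_n-\chi_P\|$.
\end{proof}

\paragraph{Consequences of the choices \eqref{eq:tuning}.} Under Assumptions \ref{as:source}, \ref{as:classes} and \ref{as:real}, the hypotheses of Corollary \ref{cor:bias} hold by \eqref{eq:tails}. We have $K_{1+L_h}=\tau^{\beta_h-L_h}$, so $b'K_{1+L_h}=\tau^\gamma$, and likewise $bK'_{1+L_g}=\tau^\gamma$. Hence
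\begin{equation}\label{eq:master}
|R_n|\lp\tau^\gamma+\sum_{i\in I}K_iK'_{2-i}\,\omega(\|d_i\|/K_i).
\end{equation}
Put $\bar\tau=\tau^{\min\{1,\gamma-1\}}$. For $i\le0$ we have $\tau^{1+\beta_h-i}K'_{2-i}=\max\{\tau^{\gamma-1},\tau^{1+\beta_h-i}\}\le\bar\tau$. With the mirror image, this gives
\begin{equation}\label{eq:products}
\begin{gathered}
K_1K_1'=1,\qquad K_0K_2'\le\max\{\bar\tau,\rho K_2'\},\qquad K_2K_0'\le\max\{\bar\tau,\nu K_2\},\\
K_iK'_{2-i}\le\bar\tau\quad\text{for }i\notin\{0,1,2\}.
\end{gathered}
\end{equation}
Since the radii are nondecreasing, \eqref{eq:chi} shows that
\begin{equation}\label{eq:envelope}
|\chi(\hat u,\hat v)|\lesssim\sum_{i\in I}K_iK'_{2-i}\lesssim1+\rho\tau^{\beta_g-1}+\nu\tau^{\beta_h-1}.
\end{equation}
We have $\omega(\|d_i\|/K_i)\lesssim\epsilon_n$ and $n^{-1/2}\le\epsilon_n$. So \eqref{eq:master}, \eqref{eq:envelope} and Chebyshev's inequality on $\Ic_2$ yield
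\begin{equation}\label{eq:crude}
|\hat\Psi-\Psi|\lp\tau^\gamma+\epsilon_n\big(1+\rho\tau^{\beta_g-1}+\nu\tau^{\beta_h-1}\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
(a) The choice of $\tau$ gives $\epsilon_n\le\tau^\gamma$, $\rho\epsilon_n\le\tau^{2+\beta_h}$ and $\nu\epsilon_n\le\tau^{2+\beta_g}$. Every term on the right of \eqref{eq:crude} is therefore at most $\tau^\gamma=\rate_n$.

(b) By symmetry, assume $\beta_g<1$. Since $\tau^\gamma=\theta_n^\gamma n^{-1/2}$, the mirror image of \eqref{eq:master} is
\[
\sqrt n\,|R_n|\lp\theta_n^\gamma+\sum_{j\in J}K'_jK_{2-j}\big(\|d'_j\|/K'_j+t_n\big)^\kappa.
\]
By \eqref{eq:products} and the choice of $\theta_n$, all the products $K_j'K_{2-j}$ are bounded, and they tend to zero for $j\notin\{0,1\}$. If $\beta_h<1$, the product for $j=0$ tends to zero as well. If $\beta_h\ge1$, then $K_2=1$ and $K_0'\le1$, so the term for $j=0$ is at most $(\|d_0'\|+t_n)^\kappa$. It thus suffices to show that $\|d_0'\|$ and $\|d_1'\|$ are $o_p(1)$.

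If $L_h=1$, then $d'_{-1}=0$ and $b'=\tau^{2+\beta_g}$. If $L_h\ge2$, then $\|d'_{-1}\|\le2B\tau^{2+\beta_g}$. In both cases, the mirror image of \eqref{eq:three} at $j=0$ and $j=1$ gives
\begin{equation}\label{eq:d01}
\|d_0'\|^2\lp\tau^{2+\beta_g}+K_0'\epsilon_n,\qquad \|d_1'\|^2\lp K_2'\big(\|d_0'\|+\epsilon_n\big).
\end{equation}
Since $K_0'K_2$ is bounded and $K_2\ge\tau^{\beta_h-1}$, we have $K_0'=O(\tau^{1-\beta_h})$. Using $\epsilon_n=\theta_n^{-\gamma}\tau^\gamma$ and $K_2'=\tau^{\beta_g-1}$, we obtain
\[
\|d_0'\|^2\lp\theta_n^{-\gamma}\tau^{2+\beta_g},\qquad
\|d_1'\|^2\lp\tau^{\beta_g-1}\cdot\theta_n^{-\gamma}\tau^{1+\beta_g/2}=\theta_n^{-\gamma}\tau^{3\beta_g/2}.
\]
Both bounds tend to zero, because $\beta_g>0$, $\tau\le n^{-1/(2\gamma)}$ for large $n$, and $\theta_n\ge1/\log n$. Hence $R_n=o_p(n^{-1/2})$. The envelope \eqref{eq:envelope} is bounded, so Lemma \ref{lem:clt}(i) gives \eqref{eq:wald}.

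It remains to justify the last claim of Remark \ref{rem:size}. The bounds \eqref{eq:d01} also hold when $\beta_g\ge1$, and then $K_2'=1$. So $\|d_1'\|=o_p(1)$ in all cases, and $\|v_1^\tau-g^\dag\|\le B\tau^{\beta_g}\to0$. In the setting of that remark, the conditional variance of $\chi(\hat u,\hat v)$ is at least a constant times $\|\hat v_1\|^2=\|g^\dag\|^2+o_p(1)$.
\end{proof}

\begin{lem}\label{lem:consistent}
Under Assumption \ref{as:fixed}, $e_n:=t_n+\max_i\|\hat u_i-u_i^0\|=o_p(1)$. Under the hypotheses of Theorem \ref{thm:wald} and with $\lambda'\le n^{1/4}$, the $L^2$ distance from $\hat v$ to the set
\[
\Vc_0=\{v\in\overline\Vc:\ v_j=v_j^0\text{ for }j<2,\ v_2-\alpha^h\in\ker T\}
\]
is $o_p(1)$. If also $\lambda'\to\infty$, then $\max_j\|\hat v_j-v_j^0\|=o_p(1)$.
\end{lem}

\begin{proof}
By (E), the $L^2$ closure $\overline\Uc$ is compact. The function $F(u)=\max_i\sup_{q\in\Delta_{i-1}}|\E\psi_i(u;q)|$ is continuous on it, and $F(u^0)=0$ by \eqref{eq:truncmoment}.

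Suppose that $F(u)=0$, and put $d=u-u^0$. The classes have dense spans, so $Dd_i=d_{i-1}$ for every $i\in I$. Below the lowest index the entries are zero, so $D^3d_i=0$ for every $i$. As $D$ is self-adjoint, $Dd_i=0$, and hence $d_{i-1}=0$. Thus $u$ differs from $u^0$ only in its highest entry, and the difference lies in $\ker D$. The highest entry of $u^0$ is orthogonal to $\ker D$. Therefore $u^0$ is the only zero of $F$ with $\sum_i\|u_i\|^2\le\sum_i\|u_i^0\|^2$.

Theorem \ref{thm:learner} with $\tau=0$, inequality \eqref{eq:basic} and Lemma \ref{lem:ep} give
\begin{equation}\label{eq:near}
F(\hat u)\lp(1+\lambda)n^{-1/2},\qquad \sum_i\|\hat u_i\|^2-\sum_i\|u_i^0\|^2\lp\lambda^{-1}+n^{-1/2}.
\end{equation}
A nonnegative continuous function on a compact set is bounded away from zero outside any open neighborhood of its zero set. Applying this to $F(u)+(\sum_i\|u_i\|^2-\sum_i\|u_i^0\|^2)_+$ proves the first claim.

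The mirror argument applies to $\hat v$, since $D^{L_h}Q_0a=0$ under Assumption \ref{as:fixed}. The zeros of $F'$ lie in $\Vc_0$. The first bound in \eqref{eq:near} alone gives the second claim, and the two bounds together give the third.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wald}]
Take $\tau=0$. Since $b=b'=0$ and $DQ_0=0$, Corollary \ref{cor:bias} gives
\begin{equation}\label{eq:fixedbias}
\sqrt n\,|R_n|\lp(1+\lambda')\,e_n^\kappa.
\end{equation}
On $\overline\Uc\times\overline\Vc$ the function $\chi(u,v)$ is uniformly bounded, and $(u,v)\mapsto\chi(u,v)$ is Lipschitz into $L^2(P)$.

(a) Here $R_n=o_p(n^{-1/2})$ by \eqref{eq:fixedbias} and Lemma \ref{lem:consistent}. For $v\in\Vc_0$ we have $\chi(u^0,v)=\chi_P+r_\perp k$ with $k=v_2-\alpha^h\in\ker T$. By Lemma \ref{lem:consistent}, the conditional variance of $\chi(\hat u,\hat v)$ therefore exceeds a positive constant with probability tending to one. Lemma \ref{lem:clt}(i) applies.

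(b) In all three cases Lemma \ref{lem:consistent} gives $\hat v\to v^0$ in probability. In case (ii) this is because $\Vc_0=\{v^0\}$. By Lemma \ref{lem:clt}(iii) and \eqref{eq:fixedbias}, it remains to check that $\lambda'e_n^\kappa=o_p(1)$. This is trivial in case (ii). For case (i), note that $e_n=o_p(1)$ and that $e_n$ does not depend on $\lambda'$. So there is a deterministic $\bar\lambda_n\to\infty$ with $\bar\lambda_n\le n^{1/4}$ and $\bar\lambda_ne_n^\kappa=o_p(1)$.

In case (iii) we show that $e_n$ is polynomially small. We have $Dd_i\in B\Delta_{i-1}$ and $d_{i-1}\in\Delta_{i-1}$, so \eqref{eq:moment} gives $\|Dd_i-d_{i-1}\|^2\lp n^{-1/4}$. Since $d_{-1}=0$ and $\|D\|\le1$, it follows that $\|D^3d_i\|\lp n^{-1/8}$ for all $i\in I$. Also $\|d_0\|\lp n^{-1/8}$ by \eqref{eq:three}. Let $\vartheta=\min\{\beta_h-L_h,3\}>0$. For $i\ge1$ we have $u_i^0\in\range|D|^\vartheta$. By H\"older's inequality for the spectral measure, with a constant $C_P$,
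\[
|\ip{u_i^0}{d_i}|\le C_P\,\big\||D|^\vartheta d_i\big\|\le C_P\,\|D^3d_i\|^{\vartheta/3}\|d_i\|^{1-\vartheta/3}\lp n^{-\vartheta/24}.
\]
The same final bound holds for $i=0$ by Cauchy--Schwarz. With \eqref{eq:near},
\[
\sum_i\|d_i\|^2=\sum_i\|\hat u_i\|^2-\sum_i\|u_i^0\|^2-2\sum_i\ip{u_i^0}{d_i}\lp n^{-\vartheta/24}.
\]
Hence $e_n^\kappa\log n=o_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
As in \eqref{eq:dev}, $|(\E_n-\E)\psi_j'(v;q)|\lp K\omega(\|q\|)$ simultaneously for all $K\ge1$, all $v\in K\Vc$ and all critics $q$. Hence $|\E\psi_j'(\hat v;q)|\lp\hat M\omega(\|q\|)$. Apply Theorem \ref{thm:bias} with $\tau=0$, which requires only that $u^0$ exist. Both truncation terms vanish because $L_g=1$. So
\[
\sqrt n\,|R_n|/\hat M\lp e_n^\kappa=o_p(1)
\]
by Lemma \ref{lem:consistent}. The function $\chi(\hat u,\hat v)/\hat M$ is bounded by a constant. Applying Lemma \ref{lem:clt}(ii) to it, with $c/2$ in place of $c$, proves the coverage statement.

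The length of the interval is $\lesssim\hat M/\sqrt n$, up to a factor depending on $z$ and $c$. If $v^0\in\Vc$, then $\hat M\le2+S'(v^0)=O_p(1)$. In the other case, the mirror images of \eqref{eq:truncmoment} and \eqref{eq:tails} give $|\E\psi_j'(v^\tau;q)|\le C_P\tau^{1+L_h+\beta_g}\|q\|$. Since $\|q\|\lesssim\sqrt n\,\omega(\|q\|)$, comparison with $(K,v)=(\tau^{\beta_g-1},v^\tau)$ yields
\[
\hat M\lp\tau^{\beta_g-1}+\sqrt n\,\tau^{1+L_h+\beta_g}.
\]
Take $\tau=n^{-1/(4+2L_h)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:radius}]
Here $\gamma=1+2\beta$, $\epsilon_n=\delta_n=\tau^{2+\beta}$ and $K_i'=K_i$. If $\beta\le1$, then \eqref{eq:crude} already gives $|\hat\Psi-\Psi|\lp\tau^{1+2\beta}$, which is the claim.

Let $\beta>1$, so that $L:=L_h=L_g\ge2$. Put $s_i=\tau^{1+\beta-i}$ and $z_i=1+\|d_i\|/s_i$. We have $K_i\le\tau^{-i}$ for $i\ge0$ and $K_i=s_i$ for $i<0$. Hence $\delta_nK_i\le s_{i-1}\le s_i$ for all $i\in I$. It follows that, for all $i,k\in I$,
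\begin{equation}\label{eq:scale}
K_iK_k\,\omega(\|d_i\|/K_i)=\delta_nK_k\big(\|d_i\|+\delta_nK_i\big)\le s_{k-1}s_iz_i.
\end{equation}
For $0\le i\le L$, the slack does not appear in \eqref{eq:three}. Divide that inequality by $s_i^2=s_{i-1}s_{i+1}$ and use \eqref{eq:scale} to get
\[
(z_i-1)^2-z_{i-1}z_{i+1}\lp z_i+z_{i+1}.
\]
Since every $z_k\ge1$, this implies $z_i^2\le C_nz_{i-1}z_{i+1}$ for some $1\le C_n=O_p(1)$. So the sequence $\log z_i+\frac12i^2\log C_n$ is convex on $\{-1,\dots,L+1\}$, and it attains its maximum at an endpoint. At the endpoints $K_i=s_i$, so $z_{-1},z_{L+1}\le1+2B$. The same bound holds for $i<-1$. Thus $z_i=O_p(1)$ for all $i\in I$. By \eqref{eq:master} and \eqref{eq:scale},
\[
|R_n|\lp\tau^\gamma+\sum_{i\in I}s_{1-i}s_i\lesssim\tau^{1+2\beta}=\delta_n^{(1+2\beta)/(2+\beta)}.
\]
The envelope \eqref{eq:envelope} is bounded, so the sampling error is $O_p(n^{-1/2})$. This proves the rate.

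Under the additional hypotheses, $R_n=o_p(n^{-1/2})$ and $\tau\to0$. For $i\in\{0,1,2\}$ we have $K_i=1$ and $\|\hat u_i-u_i^0\|\le\|d_i\|+Bs_i\lp\tau^{\beta-1}$, and likewise for $\hat v$. The terms of \eqref{eq:chi} with an index outside $\{0,1,2\}$ are uniformly $O(\tau)$, by \eqref{eq:products}, monotonicity of the radii, and $K_{-1}K_2'=\tau^{2+\beta}$. Hence $\|\chi(\hat u,\hat v)-\chi_P\|=o_p(1)$, and Lemma \ref{lem:clt}(iii) applies.
\end{proof}

\section{Proofs for lower bounds}\label{app:lower}

We specify a law by the density of $(X,Z)$ with respect to the uniform distribution, together with functions $r$ and $a$ bounded by one. Given $(X,Z)$, the signs $Y_1$ and $Y_2$ are independent with means $r(Z)$ and $a(X)$. Then $r$ and $a$ are the representers of Section \ref{sec:setup}, and mean-square continuity holds with constant one.

We use Le Cam's method \citep[Chapter 2]{tsybakov}. Suppose that $\Psi$ is constant on each of two finite sets of laws, and that the two values differ by at least $2x$. If the uniform mixtures of the corresponding sample distributions are within total variation distance $1/2$, then every estimator errs by at least $x$ with probability at least $1/4$ under one of the laws.

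In all our constructions, $\|w_h\|,\|w_g\|\le1$, $\|r_\perp\|\le\rho$ and $\|a_\perp\|\le\nu$. Hence $\|u_i^\tau\|\le\sqrt2K_i$ and $\|v_j^\tau\|\le\sqrt2K_j'$. Moreover, each of these functions lies in the span of four orthonormal $\pm1$-valued functions, on which $\|\cdot\|_\infty\le2\|\cdot\|$. Therefore
\begin{equation}\label{eq:sup}
\|u_i^\tau/K_i\|_\infty\le3,\qquad\|v_j^\tau/K_j'\|_\infty\le3.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Let $X=(X_1,X_2)$ and $Z=(Z_1,Z_2)$ take values in $\{-1,1\}^2$. Let the classes consist of all functions bounded by $3$. They are four-dimensional, so (E) holds for $B$ large, and Assumption \ref{as:real} follows from \eqref{eq:sup}. Write $\epsilon=n^{-1/2}$ and $\tau=\rate_n^{1/\gamma}$. We give two laws whose $\chi^2$ divergence is at most $\epsilon^2/12$ and whose values of $\Psi$ differ by $\gtrsim\rate_n$. The Kullback--Leibler divergence between the samples is then at most $1/6$, so the total variation distance is below $1/2$ by Pinsker's inequality. There are three cases, according to which term attains the maximum in \eqref{eq:rate}.

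\emph{First term.} Let $X$ and $Z$ be independent, $a=1$ and $r=\pm\epsilon/8$. Then $h^\dag=r$, $g^\dag=1$, both residuals vanish, and $\Psi=\pm\epsilon/8$. The $\chi^2$ divergence is $(\epsilon/4)^2/(1-\epsilon^2/64)\le\epsilon^2/12$.

\emph{Second term.} Now $\tau^{2+\beta_h}=\rho\epsilon$ and $\epsilon\le\tau^\gamma\le\tau\le1$. With $c_0=8^{-\gamma}$, take the densities and representers
\[
1+\tfrac18X_1(\tau Z_1\pm\epsilon Z_2),\qquad r=c_0\rho Z_2,\qquad a=c_0\tau^{1+\beta_g}X_1.
\]
The densities are at least $3/4$ and differ by $\epsilon/4$ in absolute value, so the $\chi^2$ divergence is at most $\epsilon^2/12$. We have $TX_1=(\tau Z_1\pm\epsilon Z_2)/8$, and $T$ annihilates $X_2$ and $X_1X_2$. So $X_1$ is a singular function with singular value $s=\sqrt{\tau^2+\epsilon^2}/8\in[\tau/8,\tau/4]$, and
\[
h^\dag=\frac{\ip{r}{TX_1}}{s^2}X_1=\pm\frac{c_0\tau^{2+\beta_h}}{8s^2}X_1.
\]
The source norms are $\|w_h\|=c_0(\tau/s)^{2+\beta_h}/8\le1$ and $\|w_g\|=c_0(\tau/s)^{1+\beta_g}\le1$. Also $\|r_\perp\|\le\rho$ and $a_\perp=0$. Finally, $\Psi=\ip{a}{h^\dag}=\pm c_0^2\tau^{\gamma+2}/(8s^2)$, which is at least $2c_0^2\rate_n$ in absolute value.

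\emph{Third term.} Use the mirror image of the second case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b) and (c)]
\emph{Construction.} Let $0<s\le1/10$, $0<t\le s^{2+\beta}$, $\theta=t/s\le1$ and $N=\lceil e^{20nt^2}\rceil$. Let $X=(U,U',X_0)$ and $Z=(V,V',Z_0)$, where $U,U',V,V'\in\{-1,1\}^N$ and $X_0,Z_0\in\{-1,1\}$. Put $r=Z_0/2$ and $a=(1+X_0)/2$. Define $P_0,\dots,P_N$ by the densities
\begin{align*}
f_0&=1-3s+s\,2^N\one\{U=V\}+2s\,2^N\one\{U'=V'\},\\
f_k&=f_0+t\big\{(U_k+U_k')Z_0+(V_k-2V_k')X_0\big\},\qquad1\le k\le N.
\end{align*}
They are positive, since $f_0\ge0.7$ and $5t\le0.05$. All have uniform marginals.

\emph{Values of the functional.} Under $P_0$, $TX_0=0$ and $T^*Z_0=0$. So $h^\dag=0$, $g^\dag=1/2$ and $\Psi(P_0)=0$. Under $P_k$, both $T$ and $T^*$ fix the constants, and they map the spans of $(U_k,U_k',X_0)$ and $(V_k,V_k',Z_0)$ into each other. In these orthonormal bases the matrix of $T$ is
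\[
M=\begin{pmatrix}s&0&t\\0&2s&-2t\\t&t&0\end{pmatrix}
=s\,A\begin{pmatrix}1&0\\0&2\end{pmatrix}C^\top,\qquad
A=\begin{pmatrix}\mathrm{Id}_2\\x^\top\end{pmatrix},\quad C=\begin{pmatrix}\mathrm{Id}_2\\y^\top\end{pmatrix},
\]
where $x=\theta(1,\frac12)^\top$ and $y=\theta(1,-1)^\top$. We use two singular values so that $M$ has rank two while its corner entry $\E[X_0Z_0]$, which is easy to estimate, stays zero. The matrices $A$ and $C$ have full column rank and singular values at least one. So the nonzero singular values of $M$ are at least $s$, and
\[
M^\dag=s^{-1}C(\mathrm{Id}_2+yy^\top)^{-1}\begin{pmatrix}1&0\\0&1/2\end{pmatrix}(\mathrm{Id}_2+xx^\top)^{-1}A^\top.
\]
Since $r$ has mean zero, the constant part of $a$ does not contribute to $\Psi$, and
\begin{equation}\label{eq:sep}
\Psi(P_k)=\tfrac14(M^\dag)_{33}=\frac{3\theta^2/4}{4s(1+5\theta^2/4)(1+2\theta^2)}\ge\frac{t^2}{36s^3}.
\end{equation}
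This value does not depend on $k\ge1$.

\emph{Source conditions.} The projections of the third basis vector onto the ranges of $A$ and $C$ have norms at most $|x|$ and $|y|$. Hence
\begin{equation}\label{eq:parallel}
\|r-r_\perp\|\le\theta,\qquad\|a-a_\perp-\tfrac12\|\le\theta/\sqrt2.
\end{equation}
As $\theta\le s^{1+\beta}$, it follows that $\|w_h\|\le1$ and $\|w_g\|^2\le\frac14+\frac12$.

\emph{Distance between the samples.} Let $c_{kl}=\int(f_k-f_0)(f_l-f_0)/f_0$, with the integral taken under the uniform distribution. Changing the signs of $U_k,U_k',V_k,V_k'$ together preserves $f_0$, preserves $f_l$ for $l\ne k$, and changes the sign of $f_k-f_0$. So $c_{kl}=0$ for $l\ne k$. Also $c_{kk}\le7t^2/0.7=10t^2$. The conditional law of $Y$ is the same under all the laws, so
\[
\chi^2\Big(\frac1N\sum_{k=1}^NP_k^{2n},\,P_0^{2n}\Big)=\frac1{N^2}\sum_{k,l=1}^N(1+c_{kl})^{2n}-1\le\frac{e^{20nt^2}}N\le1.
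\]
The total variation distance is thus at most $1/2$. By \eqref{eq:sep}, we obtain a lower bound of order $t^2/s^3$.

\emph{Classes.} Let $\Hc_n$ and $\Gc_n$ consist of zero and those functions $u_i^\tau/K_i$ and $v_j^\tau/K_j'$, computed under $P_0,\dots,P_N$, that belong to $\Hc$ and to $\Gc$ respectively. Assumption \ref{as:real} holds by construction. The classes have $O(N)$ elements and are bounded by \eqref{eq:sup}.

\emph{Part (b).} Take $s=\delta_n^{1/(2+\beta)}/10$ and $t=s^{2+\beta}\le\delta_n$. Then $t^2/s^3=s^{1+2\beta}$ has the order $\delta_n^{(1+2\beta)/(2+\beta)}$, and $\log(2|\Ec_n|)\lesssim1+nt^2\lesssim n\delta_n^2$. The supremum defining $\mathcal R(\delta_n)$ is a maximum over at most $|\Ec_n|$ bounded functions with norms at most $\delta_n$. Bernstein's inequality and a union bound give
\[
\mathcal R(\delta_n)\lesssim\delta_n\sqrt{\frac{\log(2|\Ec_n|)}n}+\frac{\log(2|\Ec_n|)}n\lesssim\delta_n^2,
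\]
so (C) holds. If $n^{-1/2}$ is the larger term in $\rate$, use instead the two laws from the first case of part (a), with finite classes formed in the same way.

\emph{Part (c).} Take $s=1/10$ and $t=10^{-2-\beta}n^{-1/(2+p)}$. Then $t^2/s^3$ has the order $n^{-2/(2+p)}$. Since $\tau<s$, we have $u^\tau=u^0$ and $v^\tau=v^0$ under every $P_k$, and the entries with negative index vanish. For the other entries the radii are at least one. By \eqref{eq:parallel} and the lower bound on the singular values, each such entry under $P_k$ is within $O(t)$ of the corresponding entry under $P_0$, in $L^2$ and hence in supremum norm. So, for a constant $C_1$, the classes have bounded covering numbers in supremum norm at all scales $\eta\ge C_1t$. At scales $\eta<C_1t$ their entropy is $\lesssim1+\log N\lesssim t^{-p}\lesssim\eta^{-p}$. Multiplication by $Y_1$ or $Y_2$ does not change these covering numbers. The entropy bound therefore holds with exponent $p$.
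\end{proof}

\end{document}
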